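# Average and tail SLAs conflict under a drifting request mix: near-tight limits for microservice resource management

Claude

*Autonomous unpublished manuscript*

**Keywords:** Microservice resource management; Service-Level Agreement; Safe Bayesian optimization; Non-stationary arrivals; Minimax lower bounds

## Abstract

For i.i.d. requests and the squared exponential (SE) kernel, the POBO framework of Guo et al. has $\tilde O(\sqrt T)$ regret, constant average latency violation and $\tilde O(\sqrt T)$ tail latency violation. We determine how much of this guarantee any policy can retain when the request mix drifts smoothly. We keep the SE kernel and Slater's condition, and take at least four request types, one of which has priority.

When the mix is an unknown polynomial of degree $m\ge1$ in time, the best regret compatible with the average constraint is $\tilde\Theta(T^{2m/(2m+1)})$. Any sublinear regret target $R$ above this level costs tail violation $\tilde\Theta(\sqrt T\,(T/R)^{(m-1)/2})$. Thus, from quadratic drift onward, POBO's tail guarantee forces nearly linear regret, although neither constraint does so alone. For drift in an SE kernel ball and a tail budget $T^v$ with $v>1/2$, the minimax regret is

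$$T\exp\Big(-(1+o(1))\sqrt{\min\{2v-1,\tfrac12\}\,\ln T\,\ln\ln T}\Big).$$

One algorithm attains all of these bounds. We also show that POBO itself can have linear regret under linear drift.

## 1. Introduction

### 1.1. Motivation

A microservice manager allocates containers to requests of several types while learning how latency depends on the allocation. Guo, Cao, He, Liu and Shi [1] impose two Service-Level Agreements (SLAs) on this task. One bounds latency averaged over the whole horizon. The other bounds the tail latency of every priority request. Their algorithm, POBO, obtains the guarantees previously known for each SLA separately.

That analysis takes request types to be i.i.d., and for the SE kernel its regret is optimal up to logarithms [5]. The arrival model leaves more room for improvement. One experiment in [1] moves the mix linearly from $(0.4,0.4,0.2)$ to $(0.2,0.2,0.6)$, and POBO performs well against the baselines. It is natural to ask whether the theorem extends to drift this regular.

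There are two obstacles. First, the average SLA is a budget shared between early and late requests. Spending it well requires the manager to extrapolate the mix.

Second, the manager may save latency budget for a priority type that is still rare. When that type becomes common, the configuration on which the savings were to be spent may turn out to violate the tail SLA slightly. The manager must then waste the savings or use the configuration anyway. This obstacle needs both SLAs, and a perfect forecast does not remove it.

### 1.2. Related work

**Constrained Bayesian optimization.** Average constraints are treated in [2], cumulative violation in [3,4], and their combination in [1]. The stationary lower bounds of [5,6] are $\sqrt T$ up to logarithms for the SE kernel. Our lower bounds are polynomially larger and come from the arrival process.

**Non-stationary resource allocation.** Arbitrary non-stationarity precludes sublinear regret under a long-term constraint [7]. We borrow from that work the device of two futures that call for opposite early decisions. The bounds of [8,9] grow with the total deviation from a stationary or predicted distribution. Without a prediction, this deviation is already $\Theta(T)$ for linear drift. Stronger guarantees are available when historical samples cover the whole horizon [11,12].

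The closest work is that of Lyu and Cheung [10], who bound the regret of bandits with knapsacks through the errors of online forecasts of total demand. That link underlies our first obstacle. Their model has no tail constraint. To our knowledge, neither the explicit rates below nor the trade-off with tail violation was known.

**Tools.** We use optimistic feasible sets [4], constraint tightening [1,16], rare policy switching [15], and polynomial extrapolation with a noise-dependent degree [17].

### 1.3. Main contribution

Under the assumptions of Section 4, we obtain the following.

- **Lower bounds.** We bound regret, and its trade-off with tail violation, for every policy (Theorems 1 and 2). The two instances behind the trade-off have the same mix, utility and average latency.
- **Algorithm design.** Learn-then-Level (LTL) is given the drift class and learns the mix and all three black-box functions. It has no average violation. It matches the lower bounds up to logarithms for polynomial drift, and with the sharp constant in the exponent for SE drift.
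- **An example for POBO.** On the linear drift used in [1], there are admissible functions for which POBO has linear regret (Proposition 1).

Section 2 gives the model and Section 3 the algorithm. Section 4 contains the analysis, Section 5 the example, and Section 6 the conclusion. Supporting lemmas are proved in the appendices.

## 2. Microservice resource management under drift

Let $\mathcal C$ be a finite set of request types, $\mathcal C_p\subseteq\mathcal C$ the priority types, and $\mathcal X=[0,1]^d$ the configurations. The *mix* $p(z)$, $z\in[0,1]$, is a curve of probability vectors on $\mathcal C$. The types $c_1,\dots,c_T$ are independent, with

$$\mathbb P(c_t=c)=T\int_{(t-1)/T}^{t/T}p_c(z)\,dz,\qquad \bar p:=\int_0^1p(z)\,dz .$$

After seeing $c_t$, the manager chooses $x_t\in\mathcal X$, possibly at random. It observes noisy values of the utility $f(c_t,x_t)$, the average latency excess $g(c_t,x_t)$ and, for a priority type, the tail latency excess $G(c_t,x_t)$. These functions do not change over time.

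Set $G(c,\cdot)=0$ for $c\notin\mathcal C_p$, and let $S_c=\{x:G(c,x)\le0\}$. Write $f(c,\pi)$ for the mean of $f(c,\cdot)$ under a distribution $\pi$, and likewise for other functions. The offline problem of [1] becomes

$$\mathrm{OPT}=\max\Big\{\sum_c\bar p_cf(c,\pi_c):\ \sum_c\bar p_cg(c,\pi_c)\le0,\ \ \pi_c(S_c)=1\ \ \forall c\Big\}.\tag{1}$$

We consider two drift classes.

- **Polynomial drift of degree $m$:** each $p_c$ is a polynomial of degree at most $m$.
- **SE drift:** each $p_c$ is a constant plus a function of norm at most $B_0$ in the reproducing kernel Hilbert space (RKHS) of $e^{-(z-z')^2/(2u^2)}$. Here $B_0,u>0$ are fixed.

The manager knows $T$ and the class, but not $p$.

### 2.1. Bayesian optimization

Let $k$ be an SE kernel on $\mathcal X$. As in [1], we keep one Gaussian process per type and function, with regularizer $\lambda=1+2/T$. Let $\sigma_t(c,x)\le1$ be the posterior standard deviation before request $t$. The information gain $\gamma_T$ is the maximum of $\frac12\ln\det(I+\lambda^{-1}K)$ over Gram matrices $K$ of $T$ points. It is $O((\ln T)^{d+1})$ [14].

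With $B$ as in Assumption 1 below, put $\beta=B+\sqrt{2(\gamma_T+1+\ln(3|\mathcal C|T))}$. Let $\hat f_t$ be the posterior mean of $f$ plus $\beta\sigma_t$. Let $\check g_t,\check G_t$ be the posterior means of $g,G$ minus $\beta\sigma_t$. Clip all three to $[-B,B]$, and set $\check G_t=0$ for non-priority types.

Under Assumptions 1 and 2, Theorem 2 and Lemma 4 of [13] give the following. With probability at least $1-1/T$, for all $t,c,x$,

$$\hat f_t-f,\quad g-\check g_t,\quad G-\check G_t\ \in\ [0,\,2\beta\sigma_t].\tag{2}$$

Moreover, on every sample path,

$$\sum_{t\le T}\sigma_t(c_t,x_t)=O\big(|\mathcal C|\sqrt{T\gamma_T}\big).\tag{3}$$

Call $\hat S_t(c)=\{x:\check G_t(c,x)\le0\}$ the *plausible set*. Under (2) it contains $S_c$.

## 3. Algorithm design

### 3.1. Framework overview

LTL first tries a few plans, each designed for the forecast mix of the whole horizon. A plan need not be balanced on the requests that arrive during its trial. LTL therefore uses the remaining requests to give each plan the same share of every type. The outcome is close to a convex combination of whole-horizon plans. An early plan rests on a poor forecast, but receives a small weight.

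### 3.2. Online resource management algorithm

The inputs are a resolution $s\in[T^{-1/2},1]$ and a degree $m_\ell\in\{1,\dots,\lceil\ln T\rceil\}$ for each scale $\ell\in[s,1]$. Define

$$H_\ell=(2e/\ell)^{m_\ell+1},\qquad A=8\lceil\ln T\rceil^2,\qquad U=8A\sqrt T\,\sup_\ell\ \ell\sqrt{H_\ell},$$

$$\Xi=sT+\sqrt T\,\sup_\ell\ \ell^{3/2}H_\ell,\qquad \varepsilon=(\ln T)^{C_0}\,\Xi/T,$$

where $C_0$ is a sufficiently large constant. Taking $\ell=1$ gives $U\ge\sqrt{2T}$. Since $\ell H_\ell\ge1$, we also have $U\le8A\Xi$.

**Fallback.** The fallback configuration minimizes $\check g_t(c_t,\cdot)$ over $\hat S_t(c_t)$.

**Forecast.** After $\ell T$ requests, let $z_j=j\ell/(m_\ell+1)$ for $0\le j\le m_\ell+1$. For each type $c$, interpolate the values $\#\{t\le z_jT:c_t=c\}/T$ at these nodes by a polynomial of degree at most $m_\ell+1$, and evaluate it at $1$. The forecast is a probability vector nearest to the result in $\|\cdot\|_1$.

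**Plan.** Cycle $i$ starts after $t_i$ requests. Let $q_i$ be the forecast at that time, and freeze the current estimates as $\hat f^i,\check g^i,\hat S^i,\sigma^i$. The plan $(\pi_{i,c})_c$ solves

$$\max\Big\{\sum_cq_{i,c}\hat f^i(c,\pi_c):\ \sum_cq_{i,c}\check g^i(c,\pi_c)\le-\varepsilon,\ \ \pi_c(\hat S^i(c))=1\ \ \forall c\Big\}.\tag{4}$$

Each $\pi_{i,c}$ can be taken to have at most two support points. Indeed, its value of $(\check g^i,\hat f^i)$ can be placed on the upper boundary of the convex hull of a compact planar set. Its *width* is $w_{i,c}=\sigma^i(c,\pi_{i,c})$.

Plans are executed deterministically. If the support point with larger $\sigma^i$ has mass $\xi$, it receives $\lceil\xi N\rceil$ of the first $N$ uses of $\pi_{i,c}$, for every $N$. If a fallback or plan is undefined, which cannot happen under (2), an arbitrary one is used.

> **LTL framework**
>
> If $\varepsilon$ exceeds the Slater constant $\delta$, use the fallback throughout. Otherwise:
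>
> - **Initialization.** Serve the first $\lceil sT\rceil$ requests by the fallback.
> - **Learning.** Run cycles until request $\lfloor T/A\rfloor$. Cycle $i$ executes plan $i$, and $n_{i,c}$ counts its type-$c$ requests. It ends as soon as $n_{i,c}w_{i,c}^2\ge1$ for some $c$, or its length $\tau_i$ reaches $t_i$, or the learning phase ends. Call it *long* if $\tau_i\ge sT$.
> - **Leveling.** For long cycles set $N_{i,c}=n_{i,c}$. Assign each remaining type-$c$ request to a long cycle minimizing $N_{i,c}/\tau_i$, and increase that counter by one. Serve the request by $\pi_{i,c}$ if $N_{i,c}w_{i,c}\le U$, and by the fallback otherwise.
> - **Model update.** Update the Gaussian processes after every request.

Leveling may reuse a configuration that is by then known to violate the tail SLA. This honors the earlier decisions that counted on it, and the cap $U$ limits the resulting violation.

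## 4. Theoretical analysis

**Regret and constraint violation.** Following [1], let

$$\mathcal R(T)=T\cdot\mathrm{OPT}-\mathbb E\sum_{t\le T}f(c_t,x_t),$$

$$\mathcal V_{ave}(T)=\mathbb E\sum_{t\le T}g(c_t,x_t),\qquad \mathcal V_{tail}(T)=\mathbb E\sum_{t\le T}G^+(c_t,x_t).$$

**Assumption 1.** For each $c$, the functions $f(c,\cdot),g(c,\cdot),G(c,\cdot)$ have RKHS norm at most $B$ for the SE kernel $k$.

**Assumption 2.** The noise variables are i.i.d., independent of the types, centered, and bounded by $1$ in absolute value.

**Assumption 3.** For each $c$, some distribution $\pi_c^0$ on $S_c$ satisfies $g(c,\pi^0_c)\le-\delta$.

Requiring $\pi_c^0$ to be supported on $S_c$ agrees with the way Slater's condition is used in [1, Appendix C.2].

Let $\phi$ be the multiple of $k(\cdot,\mathbf 0)-k(\cdot,\mathbf 1)$ with maximum $1$ and $\phi(\mathbf 0)>0$. It changes sign under $x\mapsto\mathbf 1-x$, so its range is $[-1,1]$. Put $\alpha=\min\{1,B/(2\|\phi\|_k)\}$.

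For the lower bounds in this section we assume $|\mathcal C|\ge4$, $\mathcal C_p\ne\emptyset$ and $0<\delta\le\alpha$. All problem parameters are fixed and $T$ is sufficiently large. The notation $\tilde O$ hides constants depending on these parameters and powers of $\ln T$.

**Theorem 1 (Polynomial drift).** *Fix $m\ge1$, and consider the instances satisfying Assumptions 1–3 with polynomial drift of degree $m$. There is a constant $\kappa>0$ such that the following hold.*

*(i) Suppose a policy has $\mathcal R(T)\le R$, $\mathcal V_{ave}(T)\le R$ and $\mathcal V_{tail}(T)\le V$ on every instance. Then*

$$R\ge\kappa\,T^{2m/(2m+1)},\qquad\text{and}\qquad V\ge\kappa\sqrt T\,(T/R)^{(m-1)/2}\ \text{ if }R\le\kappa T.$$

*(ii) For every $R\in[T^{2m/(2m+1)},T]$, LTL with suitable inputs achieves, on every instance,*

$$\mathcal R(T)=\tilde O(R),\qquad\mathcal V_{ave}(T)\le0,\qquad\mathcal V_{tail}(T)=\tilde O\big(\sqrt T\,(T/R)^{(m-1)/2}\big).$$

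**Theorem 2 (SE drift).** *Fix $v>1/2$, and consider the instances satisfying Assumptions 1–3 with SE drift. Among policies with $\mathcal V_{ave}(T)\le0$ and $\mathcal V_{tail}(T)\le T^v$ on every instance, the minimax regret is*

$$T\exp\Big(-(1+o(1))\sqrt{\theta_v\ln T\,\ln\ln T}\Big),\qquad\theta_v=\min\{2v-1,\tfrac12\}.$$

**Remark 1.** Up to logarithms, Theorem 1 gives the following rates.

| Drift | Least regret | Tail violation at that regret | Least regret with $\tilde O(\sqrt T)$ tail violation |
|---|---|---|---|
| Linear | $T^{2/3}$ | $T^{1/2}$ | $T^{2/3}$ |
| Quadratic | $T^{4/5}$ | $T^{3/5}$ | $T$ |
| Degree $m\ge2$ | $T^{2m/(2m+1)}$ | $T^{3m/(4m+2)}$ | $T$ |

The entries $T$ need both SLAs. Without priority types, part (ii) gives regret $\tilde O(T^{2m/(2m+1)})$. Without the average SLA, maximizing $\hat f_t$ over $\hat S_t(c_t)$ gives $\tilde O(\sqrt T)$ regret and tail violation for any mix, by (2) and (3).

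### 4.1. A key property for the lower bounds

Both lower bounds come from a drift profile that is small at first but has substantial total mass.

**Lemma 1 (A key property).** *Let $h:[0,1]\to[0,1/6]$ be continuous, let $b=\int_0^1h$, and let $n\le T$ be a positive integer. Suppose the drift class contains every mix whose coordinates have the form $a+jh$ with $a\in\mathbb R$ and $j\in\{-1,0,1,2\}$. Suppose a policy has $\mathcal R(T)\le R$, $\mathcal V_{ave}(T)\le R$ and $\mathcal V_{tail}(T)\le V$ on every instance satisfying Assumptions 1–3 with a mix in this class.*

*(a) If $T\int_0^{n/T}h^2\le1/64$, then $4R\ge\alpha bn$.*

*(b) If $0<\Delta\le1$ and $\Delta^2\,T\int_0^{n/T}h\le1/64$, then $4R+2V/\Delta\ge\alpha bn$.*

### 4.2. Regret and violation bounds for LTL

**Lemma 2.** *Under Assumptions 1–3, suppose that*

$$\sup_z\big|p_c^{(m_\ell+1)}(z)\big|\le(m_\ell+1)!\;s/\ell\qquad\text{for all }c\in\mathcal C,\ \ell\in[s,1].\tag{5}$$

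*Then LTL has $\mathcal R(T)=\tilde O(\Xi)$, $\mathcal V_{ave}(T)\le0$ and $\mathcal V_{tail}(T)=\tilde O(U)$.*

If $\varepsilon>\delta$, then $T=\tilde O(\Xi)$ and the regret bound is trivial. Under (2), the fallback has $\check g_t\le-\delta$ and $\check G_t\le0$, so (3) gives the other two bounds. From now on assume $\varepsilon\le\delta$.

Let $\Lambda=2\ln(2|\mathcal C|T^3)$. For a type and an interval of requests, let $n$ be the number of arrivals of that type and $\bar n$ its mean. Bernstein's inequality and a union bound show that, with probability at least $1-1/T$, all types and intervals satisfy

$$|n-\bar n|\le\sqrt{\Lambda\bar n}+\Lambda,\quad\text{and hence}\quad n\le2\bar n+2\Lambda,\quad\bar n\le2n+3\Lambda.\tag{6}$$

Let $\mathcal E$ be the event that (2) and (6) hold. Its complement contributes $O(1)$ to each metric.

For a long cycle $i$, set $\omega_i=\tau_i/\sum_{j\text{ long}}\tau_j$. Let $N'_{i,c}$ be the total number of requests actually served by $\pi_{i,c}$. The next three lemmas hold on $\mathcal E$ under the hypotheses of Lemma 2. Their hidden factors do not depend on $C_0$.

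**Lemma 3 (Cycles).** *There are at most $J=5|\mathcal C|\gamma_T+\log_2T+1$ cycles. Every cycle has $n_{i,c}w_{i,c}^2\le2$ and $N'_{i,c}w_{i,c}\le U$ for all $c$. Every long cycle has $A\tau_i\le\omega_iT\le2A\tau_i$.*

**Lemma 4 (Forecasts).** *Every long cycle has $\omega_iT\,\|q_i-\bar p\|_1=\tilde O(\Xi)$.*

**Lemma 5 (Leveling).** *We have $\sum_{i\text{ long}}\sum_c|N'_{i,c}-\omega_iT\bar p_c|=\tilde O(\Xi)$.*

**Proof of Lemma 2.** We work on $\mathcal E$.

*Tail latency violation.* Fallback requests contribute $\tilde O(\sqrt T)$ by (2) and (3). On the support of $\pi_{i,c}$ we have $G\le2\beta\sigma^i$. So this plan contributes at most $2\beta(N'_{i,c}w_{i,c}+1)\le2\beta(U+1)$. There are at most $J|\mathcal C|$ pairs $(i,c)$, which gives $\tilde O(U)$ in total.

*Average latency violation.* The targets $\omega_iT\bar p_c$ sum to $T$. By Lemma 5, all but $\tilde O(\Xi)$ requests are therefore served by plans of long cycles. The requests served by $\pi_{i,c}$ contribute at most $N'_{i,c}\,\check g^i(c,\pi_{i,c})+2\beta U+2B$ to $\sum_tg$.

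Replace $N'_{i,c}$ by $\omega_iT\bar p_c$ using Lemma 5, and then $\bar p$ by $q_i$ using Lemma 4. This gives

$$\sum_tg(c_t,x_t)\le T\sum_{i\text{ long}}\omega_i\sum_cq_{i,c}\,\check g^i(c,\pi_{i,c})+\tilde O(\Xi)\le-\varepsilon T+\tilde O(\Xi).$$

For $C_0$ large enough, $\mathcal V_{ave}(T)\le0$.

*Regret.* The same replacements give

$$\sum_tf(c_t,x_t)\ge T\sum_{i\text{ long}}\omega_i\sum_cq_{i,c}\,\hat f^i(c,\pi_{i,c})-\tilde O(\Xi).$$

Mix an optimizer of (1) with $\pi^0$, giving $\pi^0$ the weight $\min\{1,(\varepsilon+B\|q_i-\bar p\|_1)/\delta\}$. By (2) and Assumption 3, the mixture is feasible for (4). Hence the inner sum is at least $\mathrm{OPT}-O(\varepsilon+\|q_i-\bar p\|_1)$. Lemma 4 and $\varepsilon T=\tilde O(\Xi)$ finish the proof. ∎

### 4.3. Proof of Theorem 1

For (i), take $h(z)=z^m/6$, so that $b=1/(6(m+1))$. With $n_0=\lfloor T^{2m/(2m+1)}\rfloor$ we have $T\int_0^{n_0/T}h^2\le1/108$. Lemma 1(a) gives $R\ge\alpha bn_0/4$.

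Now let $n=\lceil8R/(\alpha b)\rceil$. Then $n\ge2n_0$, and $n\le T$ if $R\le\kappa T$ with $\kappa$ small. In particular $n^{m+1}\ge T^m$, so $\Delta=\frac13(T^m/n^{m+1})^{1/2}$ is at most $1$. Also $\Delta^2T\int_0^{n/T}h\le1/108$. Lemma 1(b) gives $2V/\Delta\ge\alpha bn/2$, that is,

$$V\ge\frac{\alpha b}{12}\sqrt T\,(T/n)^{(m-1)/2}.$$

Since $n\le16R/(\alpha b)$, this proves (i).

For (ii), take $s=R/T$ and $m_\ell=m$. The left side of (5) is zero. We have $U=\tilde O(\sqrt T\,s^{(1-m)/2})$ and $\Xi=O(sT+\sqrt T\,s^{1/2-m})$. The latter is $O(R)$ because $s\ge T^{-1/(2m+1)}$. Apply Lemma 2. ∎

### 4.4. Proof of Theorem 2

For fixed $\theta>0$, put $\varrho=\sqrt{\theta\ln T\ln\ln T}$. Then

$$\frac{\varrho^2}{2\ln\varrho}=(\theta+o(1))\ln T,\qquad e^{\varrho}=T^{o(1)}.\tag{7}$$

*Lower bound.* Fix $\theta>\theta_v$, and let $R$ be the positive part of the policy's worst-case regret. The functions

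$$e_j(z)=\frac{z^je^{-z^2/(2u^2)}}{u^j\sqrt{j!}}$$

satisfy $\sum_{j\ge0}e_j(z)e_j(z')=e^{-(z-z')^2/(2u^2)}$. Each therefore has RKHS norm and supremum at most $1$. Choose

$$m=\lceil\varrho/\ln\varrho\rceil,\qquad h=\min\{1/6,B_0/2\}\,e_m,\qquad n=\lfloor Te^{-\varrho/2}\rfloor.$$

The mixes required by Lemma 1 have SE drift. Stirling's formula gives $\ln b=-\frac12m\ln m+O(m)=-(\frac12+o(1))\varrho$. Hence $bn=Te^{-(1+o(1))\varrho}$. On $[0,n/T]$, (7) gives

$$h\le u^{-m}e^{-m\varrho/2}\le T^{-\theta+o(1)}.$$

If $\theta>1/2$, Lemma 1(a) applies. Otherwise $2v-1<\theta\le1/2$. Pick $\theta'\in(2v-1,\theta)$ and set $\Delta=T^{-(1-\theta')/2}$. Then Lemma 1(b) applies, and $T^v/\Delta=T^{1-\Omega(1)}=o(bn)$. In both cases $R\ge Te^{-(1+o(1))\varrho}$. Let $\theta\downarrow\theta_v$.

*Upper bound.* Fix $0<\theta<\theta_v$ and $\zeta>0$ with $\theta':=(1+\zeta)^2\theta<\theta_v$. Differentiating the reproducing identity and applying Cauchy–Schwarz gives, for $j\ge1$,

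$$|p_c^{(j)}|\le B_0u^{-j}\sqrt{(2j-1)!!}\le B_0(\sqrt2/u)^j\sqrt{j!}\,.$$

Thus $|p_c^{(j)}|/j!\le\exp(-\frac12j\ln j+O(j))$. Take $s=e^{-\varrho}$. For $\ell=e^{-a}$ with $a\in[0,\varrho]$, take

$$m_\ell=\Big\lceil\frac{2((1+\zeta)\varrho-a)}{\ln\varrho}\Big\rceil .$$

Uniformly in $a$, we have $m_\ell=\Theta(\varrho/\ln\varrho)\le\ln T$ and $\frac12m_\ell\ln m_\ell=(1+\zeta)\varrho-a+o(\varrho)$. Since $\ln(\ell/s)=\varrho-a$, condition (5) holds for large $T$. By (7),

$$\ln H_\ell=\frac{2a((1+\zeta)\varrho-a)}{\ln\varrho}+O(\varrho)\le\frac{(1+\zeta)^2\varrho^2}{2\ln\varrho}+O(\varrho)=(\theta'+o(1))\ln T.$$

As $\theta'<1/2$, we get $\Xi\le sT+T^{1/2+\theta'+o(1)}=O(sT)$. Also $U\le T^{(1+\theta')/2+o(1)}$, and $(1+\theta')/2<v$. By Lemma 2, LTL meets both violation requirements with regret at most $Te^{-(1+o(1))\varrho}$. Let $\theta\uparrow\theta_v$. ∎

## 5. Evaluation of POBO under linear drift

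### 5.1. An example

POBO keeps every prefix sum of $g$ from becoming large. Under drift this is costly.

**Proposition 1.** *Let three request types have a mix that moves linearly from $(0.4,0.4,0.2)$ to $(0.2,0.2,0.6)$, and let $T$ be even. There are functions satisfying Assumptions 1 and 3 with $\delta=\alpha$ on which, under Assumption 2, POBO has $\mathcal R(T)\ge\alpha T/8-\tilde O(\sqrt T)$.*

**Proof.** Let $G=0$. Give types 1 and 2 the functions $f=g=\alpha\phi$, and type 3 the functions $f=0$, $g=\frac32\alpha\phi$. Since $\bar p=(0.3,0.3,0.4)$, choosing $\phi=1$ for types 1 and 2 and $\phi=-1$ for type 3 is feasible and optimal. Hence

$$\mathcal R(T)=\alpha\,\mathbb E\sum_{t:\,c_t\le2}(1-\phi(x_t)).$$

The first half of the horizon has mean mix $(0.35,0.35,0.3)$. Therefore

$$\mathbb E\sum_{t\le T/2}g(c_t,x_t)\ge\frac{\alpha T}2\Big(0.7-\frac32\cdot0.3\Big)-\mathcal R(T)=\frac{\alpha T}8-\mathcal R(T).$$

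It remains to bound the left side by $\tilde O(\sqrt T)$. On POBO's confidence event, which has the form (2), its tail penalty vanishes. It then maximizes $\hat f_t-8BQ_t\check g_t/(\delta\sqrt t)$, where $Q_1=0$ and $Q_{t+1}=(Q_t+\check g_t(c_t,x_t)+\epsilon_t)^+$ with $\epsilon_t\ge0$.

Comparison with a point where $\phi=-1$ gives $Q_t\,\check g_t(c_t,x_t)\le-\delta Q_t+\delta\sqrt t/4$. So $\check g_t(c_t,x_t)\le0$ whenever $Q_t\ge\sqrt T$. By induction,

$$\sum_{j\le t}\big(\check g_j(c_j,x_j)+\epsilon_j\big)\le Q_{t+1}\le\sqrt T+B+\sum_{j\le t}\epsilon_j.$$

Cancel the $\epsilon_j$ and apply (2) and (3). ∎

This is consistent with [1], whose theorem concerns i.i.d. arrivals and whose experiments compare POBO with other controllers rather than with (1).

### 5.2. Extensions

**Rougher drift.** Suppose the drift class contains all small multiples of a smooth bump supported in $[1/2,1]$, added to constants. Every Matérn analogue of SE drift does. Lemma 1(a) with $n=\lfloor T/2\rfloor$ then makes the worst-case regret or average violation $\Omega(T)$.

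**Mixes bounded away from zero.** The conflict between the SLAs needs a type whose share becomes small. If all $p_c\ge p_{\min}$ for a known constant $p_{\min}>0$, then (6) gives $n_{i,c}\ge p_{\min}\tau_i/4$ on long cycles. Lemma 3 then gives $(\omega_iT\bar p_cw_{i,c})^2\le32A^2T/p_{\min}$. With the cap $U=8A\sqrt{T/p_{\min}}$, the left side of (C.2) below is zero. LTL therefore keeps its regret bound with tail violation $\tilde O(\sqrt T)$.

## 6. Conclusion

No policy retains POBO's three guarantees under unknown linear drift, where the optimal regret is $\tilde\Theta(T^{2/3})$. Under drift of higher degree, low regret under the average SLA also costs additional tail violation, and Theorems 1 and 2 give the price. Our matching upper bounds assume an SE kernel on configurations, a known drift class and exact solutions of (4). We have not determined the frontier for Matérn latency functions or for an unknown drift class.

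## Appendix A. Proof of the key property (Lemma 1)

Label four types $1,\dots,4$ with $4\in\mathcal C_p$, and give any other types probability zero. Set

$$g(c,\cdot)=\alpha\phi,\qquad f(c,\cdot)=\alpha y_c\phi,\qquad(y_1,y_2,y_3,y_4)=(1,2,0,2),$$

with $y_c=0$ for other types. All tail functions are zero, except that $G(4,\cdot)$ may equal $\alpha\Delta\phi$. Assumption 1 holds by the choice of $\alpha$, and a point with $\phi=-1$ verifies Assumption 3. The noise has density $\cos^2(\pi z/2)$ on $[-1,1]$. Write $\phi_t=\phi(x_t)$.

### A.1. Tight and loose instances

Call an instance *tight* if $G=0$ and $\bar p_2+\bar p_4\ge\bar p_1+\bar p_3$. Use $\phi=-1$ for types 1 and 3, and $\phi=(\bar p_1+\bar p_3)/(\bar p_2+\bar p_4)$ for types 2 and 4. This is feasible, so $\mathrm{OPT}\ge\alpha(\bar p_1+2\bar p_3)$. Since $f-2g=\alpha(y_c-2)\phi$,

$$\mathcal R(T)+2\mathcal V_{ave}(T)\ge\alpha\,\mathbb E\Big[\sum_{c_t=1}(1+\phi_t)+2\sum_{c_t=3}(1+\phi_t)\Big]\ge\alpha\,\mathbb E\sum_{c_t=1}(1+\phi_t).\tag{A.1}$$

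Call an instance *loose* if $\bar p_1+\bar p_2\le\bar p_3$ and either $p_4=0$ or $G(4,\cdot)=\alpha\Delta\phi$. Using $\phi=1,1,-1,0$ for types $1,2,3,4$ is feasible, so $\mathrm{OPT}\ge\alpha(\bar p_1+2\bar p_2)$. Therefore

$$\mathcal R(T)+2\alpha\,\mathbb E\sum_{c_t=4}\phi_t^+\ \ge\ \alpha\,\mathbb E\sum_{c_t=1}(1-\phi_t).\tag{A.2}$$

The second term on the left is zero if $p_4=0$. Otherwise it equals $2\mathcal V_{tail}(T)/\Delta$.

Suppose a tight and a loose instance both have $p_1\equiv b$. Suppose also that their histories through request $n$, including the policy's random seed, are within total variation distance $1/2$.

For $t\le n$, the configuration the policy would choose for type 1 is a function of the earlier history, which is independent of $c_t$. The expected value of $\phi$ at that configuration differs by at most $1$ between the instances. So request $t$ contributes at least $\alpha b$ to the sum of the right sides of (A.1) and (A.2). Later requests contribute nonnegative amounts, so the sum is at least $\alpha bn$.

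Both claims follow once we construct such pairs, with $p_4=0$ for part (a).

### A.2. Part (a): an unknown mix

Take $G=0$ and

$$p^{\pm}=\Big(b,\ \frac{1-b}2\pm h,\ \frac{1-b}2\mp h,\ 0\Big).$$

Then $p^+$ is tight and $p^-$ is loose. The two middle coordinates are at least $1/4$.

Let $h_t$ be the mean of $h$ on $[(t-1)/T,t/T]$. The Kullback–Leibler divergence between the two laws of $c_t$ is at most their $\chi^2$ divergence, which is at most $32h_t^2$. The instances differ only in these laws. By data processing and Jensen's inequality, the histories have divergence at most $32\,T\int_0^{n/T}h^2\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$.

### A.3. Part (b): an emerging priority type

Both instances have the mix

$$p=\big(b,\ \tfrac12-b-h,\ \tfrac12-h,\ 2h\big).$$

It satisfies $\bar p_2+\bar p_4=\bar p_1+\bar p_3$ and $\bar p_1+\bar p_2=\bar p_3$. So the instance is tight when $G(4,\cdot)=0$ and loose when $G(4,\cdot)=\alpha\Delta\phi$.

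Only the tail observations of type 4 differ, by a shift of at most $\Delta$. The square root of the noise density has a weak derivative of squared $L^2$ norm $\pi^2/4$. Such a shift therefore has Hellinger affinity at least $1-\pi^2\Delta^2/8\ge1-2\Delta^2$.

Condition on the seed and the first $n$ types, and let $N$ of these types equal 4. Integrating out the observations from last to first shows that the histories have affinity at least $1-2\Delta^2N$. Averaging over the seed and types, the affinity is at least

$$1-4\Delta^2\,T\int_0^{n/T}h\ \ge\ 15/16.$$

The total variation distance is thus at most $\sqrt{1-(15/16)^2}<1/2$. ∎

## Appendix B. Extrapolation errors

**Lemma 6.** *Assume (5). Fix a type $c$ and an interval $I\subseteq[0,1]$ of length $\ell\in[s,1]$, and let $P(z)=\int_0^zp_c$.*

*(a) Interpolate values of $P$, each with error at most $r$, at $m_\ell+2$ equally spaced nodes spanning $I$. The interpolant is within $H_\ell r+s/\ell$ of $P$ on $[0,1]$.*

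*(b) We have $\bar p_c\le2H_\ell\int_Ip_c+2s/\ell$.*

*(c) We have $\max p_c\le\frac A2(\bar p_c+2s)$.*

**Proof.** (a) Put $n=m_\ell+1$. With exact values, the interpolation remainder on $[0,1]$ is at most $\sup|P^{(n+1)}|/(n+1)!\le s/\ell$. On $[0,1]$, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{j=0}^n\frac{(n/\ell)^n}{j!\,(n-j)!}=\frac{(2n/\ell)^n}{n!}\le(2e/\ell)^n=H_\ell.$$

(b) The constant $P(\min I)$ is within $\int_Ip_c$ of $P$ at every node. By (a), it is within $H_\ell\int_Ip_c+s/\ell$ of both $P(0)=0$ and $P(1)=\bar p_c$.

(c) Use (5) at $\ell=1$. Adding $s$ to the degree-$m_1$ Taylor polynomial of $p_c$ at $0$ gives a polynomial $\psi$ with $0\le p_c\le\psi\le p_c+2s$. Markov's polynomial inequality states that $|\psi'|\le2m_1^2\max\psi$ on $[0,1]$. Integrating over an interval of length $1/(2m_1^2)$ adjacent to a maximizer gives $\max\psi\le4m_1^2\int_0^1\psi$. Finally, $4m_1^2\le A/2$. ∎

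## Appendix C. Proofs of Lemmas 3–5

### C.1. Proof of Lemma 3

Suppose cycle $i$ ends with $n_{i,c}w_{i,c}^2\ge1$. Let $\Sigma$ be the posterior covariance matrix, at the start of the cycle, of the $n_{i,c}$ configurations it used for type $c$. By the execution rule, their standard deviations sum to at least $n_{i,c}w_{i,c}$. Cauchy–Schwarz gives $\operatorname{tr}\Sigma\ge n_{i,c}w_{i,c}^2\ge1$.

By the Schur complement formula, the cycle multiplies $\det(I+\lambda^{-1}K)$ for type $c$ by

$$\det(I+\lambda^{-1}\Sigma)\ge1+\lambda^{-1}\operatorname{tr}\Sigma\ge3/2.$$

This happens at most $2\gamma_T/\ln(3/2)\le5\gamma_T$ times per type. At most $\log_2T$ cycles end by doubling the elapsed time, and one ends with the learning phase. This proves the bound $J$.

The stopping rule and $w_{i,c}\le1$ give $n_{i,c}w_{i,c}^2\le2$. Hence $n_{i,c}w_{i,c}\le\sqrt{2T}\le U$, and the leveling rule preserves $N'_{i,c}w_{i,c}\le U$.

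Initialization and short cycles use at most $(J+2)sT$ requests. The total length of the long cycles thus lies between $T/A-(J+3)sT$ and $T/A$. Since $\varepsilon\le\delta$, we have $s\le\delta(\ln T)^{-C_0}$. For large $C_0$ the total is at least $T/(2A)$, which proves the last claim. ∎

### C.2. Proof of Lemma 4

Let $\ell=t_i/T\in[s,1]$. By (6), allowing one request for rounding the nodes, each interpolated value has error at most

$$(\sqrt{\Lambda t_i}+\Lambda+1)/T\le3\Lambda\sqrt{\ell/T}.$$

Passing to a nearest probability vector at most doubles the distance to $\bar p$. Lemma 6(a) gives

$$\|q_i-\bar p\|_1\le2|\mathcal C|\big(3\Lambda H_\ell\sqrt{\ell/T}+s/\ell\big).$$

Multiplying by $\omega_iT\le2A\tau_i\le2At_i=2A\ell T$ gives $\tilde O(\Xi)$. ∎

### C.3. Proof of Lemma 5

Sums below run over long cycles. Put $M_{i,c}=\omega_iT\bar p_c$, and let $N_{i,c}$ be the final value of the counter.

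*Assignments.* Let $D_c$ be the total number of type-$c$ requests. When cycle $i$ receives such a request during leveling, its ratio of counter to length is minimal, and so is at most $D_c/\sum_j\tau_j$. Therefore

$$N_{i,c}\le\max\{n_{i,c},\ \omega_iD_c+1\}.$$

By (6), $\omega_iD_c\le M_{i,c}+\tilde O(\sqrt T)$. By (6), Lemma 6(c) and $A\tau_i\le\omega_iT$,

$$n_{i,c}\le A\tau_i(\bar p_c+2s)+2\Lambda\le M_{i,c}+2sT+2\Lambda.$$

Since $sT\ge\sqrt T$, we get $(N_{i,c}-M_{i,c})^+=\tilde O(sT)$. Also $\sum_{i,c}(M_{i,c}-N_{i,c})$ counts the requests in initialization and short cycles, so it is at most $(J+2)sT$. The identity $|x|=2x^+-x$ now yields

$$\sum_{i,c}|N_{i,c}-M_{i,c}|=\tilde O(sT).\tag{C.1}$$

*The cap.* With the convention $U/0=\infty$, we claim that

$$(M_{i,c}-U/w_{i,c})^+=\tilde O(\Xi).\tag{C.2}$$

Drop the indices, assume $M>0$, and let $\ell=\tau_i/T\ge s$. Apply Lemma 6(b) to the time interval of the cycle, and then (6):

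$$M\le2A\ell T\bar p_c\le8A\ell H_\ell\,n+12A\Lambda\ell H_\ell+4AsT.$$

If the first term on the right is less than $M/2$, then $M\le24A\Lambda\ell H_\ell+8AsT$. This is $\tilde O(\Xi)$ because $\ell T\ge1$. Otherwise $n\ge M/(16A\ell H_\ell)$, and $nw^2\le2$ gives

$$(Mw)^2\le2M^2/n\le32A\ell H_\ell M\le64A^2\ell^2H_\ell T\le U^2.$$

In this case the left side of (C.2) is zero, so the claim holds.

Finally, $N'_{i,c}=\min\{N_{i,c},\lfloor U/w_{i,c}\rfloor\}$. Hence

$$|N'_{i,c}-M_{i,c}|\le|N_{i,c}-M_{i,c}|+(M_{i,c}-U/w_{i,c})^++1.$$

Sum over the at most $J|\mathcal C|$ pairs and apply (C.1) and (C.2). ∎
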